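# Membership Inference Does Not Imply Reconstruction on Large Supports: An Exponential Separation for Convex Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Levi and Dagan convert membership inference into reconstruction of training points drawn from a distribution of polynomial support, and propose a setting-agnostic way to reach exponentially large supports. We show that no such extension holds for general learning problems, even convex ones. For every $M$ we construct a problem with a bounded linear loss over a simplex and sample complexity $\Theta(\varepsilon^{-2}\log M)$. On some uniform distribution over $M$ points, every accurate learner that uses at most $cM$ samples reveals a training point verbatim. The accompanying membership test can be made to have an arbitrarily small false-positive rate. Yet one distribution-free learner, with optimal sample complexity, keeps every attack close to blind guessing on all distributions of min-entropy at least $\log M+O(\log(1/\varepsilon))$. Preventing membership inference, or achieving differential privacy, can therefore cost exponentially more samples than preventing reconstruction of high-entropy data.

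## 1 Introduction

A trained model can betray its training data in more than one way. Two attacks have received most of the attention:

- *Membership inference* decides whether a given record was used in training (Shokri et al., 2017).
- *Reconstruction* produces a training record that the attacker could not otherwise have guessed (Balle et al., 2022).

Differential privacy (DP) limits both (Dwork et al., 2006). Levi and Dagan (2026) ask whether so strong a guarantee is needed when only reconstruction matters, and they give evidence that the two attacks go together. For a training set of size $n$, their reduction turns a membership test with false-positive rate $O(\delta^2/n^2)$ into reconstruction on a uniform distribution over $n^2/\delta$ points. They then give an attack on exponentially large supports for a Euclidean instance of stochastic convex optimization (SCO), and present its construction as a template for other settings.

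The second step matters because a record drawn from $n^2/\delta$ candidates holds only $O(\log(n/\delta))$ unknown bits. If the step were available for every problem, unavoidable membership inference would imply unavoidable leakage of long secrets.

The known evidence against this is modest. A concentrated-DP budget proportional to $H$ protects records of entropy $H$ (Balle et al., 2022; Cairney-Leeming et al., 2026). For the Gaussian mechanism, such a budget saves only a factor $\sqrt H$ in samples over a constant budget, so somewhat more data stops membership inference too. This leaves two questions:

(i) *If membership inference remains unavoidable far beyond the sample complexity, must reconstruction be unavoidable on larger supports?*

(ii) *How many samples can a learner save by preventing only reconstruction of high-entropy records?*

**Our contributions.** We answer both questions with one family of SCO problems, indexed by an integer $M$. In this summary, accuracy and confidence are small constants.

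**1. Exposure over an exponentially long range.** The sample complexity is $\Theta(\log M)$. Nevertheless, every accurate learner with at most $cM$ samples reveals a training point on some uniform distribution over $M$ points (Theorem 2.3). DP learning needs $\Omega(M)$ samples. For any prescribed privacy budget, however large, the problem can be chosen to need $\Omega(\sqrt M)$ samples at that budget (Corollary 2.4).

**2. Protection at the optimal sample size.** One learner uses $O(\log M)$ samples and is accurate on every distribution. Whenever all atoms have mass at most $1/(CM)$, its output agrees with high probability with that of a DP algorithm. On the remaining distributions it still protects the points of small mass (Theorem 3.1).

**3. A limit on the reduction.** For $M=n^2/\delta$ and $\delta^{-1}=\mathrm{poly}(n)$, these results show that the support size in the reduction of Levi and Dagan cannot in general be enlarged by more than a constant factor. This holds even with unbounded computation, an arbitrarily small false-positive rate, and a test that works against all learners with up to $cM$ samples. A product version exposes $\Omega(n/\log n)$ points and still has a polynomial cutoff (Corollary C.1).

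| Requirement, in addition to accuracy on all distributions | Samples |
|---|---|
| None | $\Theta(\log M)$ |
| No reconstruction on uniform distributions over at least $CM$ points | $\Theta(\log M)$ |
| No reconstruction on uniform distributions over $M$ points | $\Omega(M)$ |
| No membership inference, or DP with a constant budget | $\Omega(M)$ |

At entropy $H=\log(CM)$ the saving is thus $\Omega(e^H/H)$, compared with $\sqrt H$ for the Gaussian mechanism.

**Organization.** Section 2 defines the problem and proves exposure. Section 3 constructs the learner, and Section 4 discusses related work. Appendix A builds the underlying graph, Appendix B contains the deferred proofs, and Appendix C gives the product version.

## 2 Unavoidable Exposure on Small Supports

### 2.1 Problem Setup

A convex problem is a triple $(\Theta,\mathcal Z,f)$ with $\Theta$ and every $f(\cdot,z)$ convex. An *$(\varepsilon,\delta)$-learner with $n$ samples* maps $S\sim P^{\otimes n}$ to $\hat\theta\in\Theta$. For every distribution $P$, with probability at least $1-\delta$, the risk $\mathbb E_{z\sim P}f(\hat\theta,z)$ must be within $\varepsilon$ of its minimum over $\Theta$.

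An algorithm $\mathcal A$ is *$(\eta,\xi)$-DP* if $\Pr[\mathcal A(S)\in E]\le e^\eta\Pr[\mathcal A(S')\in E]+\xi$ for all events $E$ and all $S,S'$ differing in one record. We write $\tau(P)=\max_zP(z)$. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Proposition 2.1 (The graph).** *For all integers $M,q\ge2$ there are a finite graph, whose vertex set $V$ is partitioned into independent sets $V_1,\dots,V_M$, and a random clique $K=(v_1,\dots,v_M)$ with $v_i\in V_i$, such that:*

*(G1) Two distinct non-adjacent vertices have at most one common neighbor in each $V_i$.*

*(G2) Given $v_{-i}=(v_j)_{j\ne i}$, each value of $v_i$ has conditional probability at most $1/q$.*

Graphs of this kind go back to Januszkiewicz and Świątkowski (2003). Appendix A gives a self-contained construction. Let $B(y)$ consist of the vertex $y$ and its neighbors.

**Definition 2.2 (Domination problem).** In the problem $\mathcal P_{M,q}$, the data domain is $\mathcal Z=V$, the set $\Theta$ is the probability simplex on $V$, and
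$$f(\theta,z)=1-\sum_{y\in B(z)}\theta_y .$$

The loss is linear, takes values in $[0,1]$, and is $1$-Lipschitz in $\ell_1$. For a distribution $P$, put $R(y)=P(B(y))$ and $R^*=\max_yR(y)$. The excess risk of $\theta$ is $R^*-\mathbb E_{Y\sim\theta}R(Y)$.

### 2.2 Main Exposure Theorem

The attack draws one vertex $Y$ from the released model $\hat\theta$. It needs no knowledge of the data distribution.

**Theorem 2.3 (Exposure).** *Let $N\le M$ and $\beta=\sqrt{2/q}$. Train any $(\varepsilon,\delta)$-learner for $\mathcal P_{M,q}$ on $n$ samples from the uniform distribution on $\Sigma=\{v_1,\dots,v_N\}$, and draw $Y\sim\hat\theta$. With probability at least $1-\beta$ over $K$,*
$$\Pr[Y\in S\mid K]\ge1-\varepsilon-\delta-\frac nN-\beta,\qquad \Pr[Y\in\Sigma\setminus S\mid K]\le\beta .$$

For comparison, a blind guess lies in $S$ with probability at most $n/N$. When $n\le N/2$, the membership test that flags $Y$ has false-positive rate $\Pr[Y=x\mid x\notin S,K]\le2\beta$ for every $x\in\Sigma$. Increasing $q$ makes this rate as small as desired, and the guarantees of the learner in Section 3 do not depend on $q$.

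**Corollary 2.4 (Cost of privacy).** *Let $\varepsilon+\delta\le1/2$, $\eta\ge0$ and $q\ge100e^\eta M$. If an $(\varepsilon,\delta)$-learner for $\mathcal P_{M,q}$ with $n$ samples is $(\eta,1/(100n))$-DP, then*
$$n>\tfrac14\max\{Me^{-\eta},\sqrt M\}.$$

The corollary is proved in Appendix B.1.

### 2.3 Proof of Theorem 2.3

**Proof overview.** A vertex outside the clique is unlikely to cover any clique vertex that the learner has not seen. The unseen clique vertices cannot be guessed either. The only good vertices available to the learner are therefore its own training points.

**Step 1: One unseen vertex.** For every $i$ and every vertex $y\notin\{v_j:j\ne i\}$, we claim that
$$\Pr[v_i\in B(y)\mid v_{-i}]\le1/q. \tag{1}$$
By (G2), it suffices to show that $B(y)$ contains at most one possible value of $v_i$. If $y\in V_i$, then $B(y)\cap V_i=\{y\}$. Suppose that $y\in V_j$ with $j\ne i$. Two possible values of $v_i$ are non-adjacent, and both are adjacent to $v_j$. If both lay in $B(y)$, they would have the two common neighbors $y\ne v_j$ in $V_j$, contradicting (G1).

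**Step 2: The learner's output.** Write $S=(v_{I_1},\dots,v_{I_n})$, where the indices are uniform on $[N]$ and independent of $K$. Call $i\in[M]$ *unseen* if it is not among them. For unseen $i$, the sample is determined by the indices and $v_{-i}$. Conditioning on the indices, $v_{-i}$ and $Y$ therefore leaves $v_i$ with its conditional law given $v_{-i}$. Define
$$b_1=\Pr[Y\in K\setminus S\mid K],\qquad b_2=\frac1N\sum_{i\le N}\Pr[\,i\text{ unseen},\ Y\notin K,\ v_i\in B(Y)\mid K].$$
By (G2), $\mathbb E\,b_1\le\sum_i\Pr[Y\in V_i]/q=1/q$. By (1), $\mathbb E\,b_2\le1/q$.

**Step 3: Accuracy.** Since $\Sigma$ is a clique, $R^*=1$. A vertex outside $K$ covers at most $n$ seen points, in addition to the unseen points counted by $b_2$. Hence, for every $K$,
$$1-\varepsilon-\delta\le\mathbb E[R(Y)\mid K]\le\Pr[Y\in S\mid K]+b_1+\frac nN+b_2. \tag{2}$$
By Markov's inequality, $b_1+b_2\le\beta$ except with probability $2/(q\beta)=\beta$. Both claims follow. ∎

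## 3 Protection on Large Supports

Theorem 2.3 uses only the learner's accuracy on cliques. A distribution-free learner must also compete with every vertex $y$ on every distribution over the huge set $B(y)$. Outputting a training point there would reveal a high-entropy record. We show that this is never necessary.

**Theorem 3.1 (Protection).** *Let $\varepsilon,\delta\in(0,1/2]$ and $n\ge C\varepsilon^{-2}\log\frac M{\varepsilon\delta}$. For every $q$, Algorithm 1 has the following properties on $\mathcal P_{M,q}$.*

*(a) It is an $(\varepsilon,\delta)$-learner.*

*(b) If $\tau(P)\le c\varepsilon^4/M$, its output equals that of a fixed $(1,\delta/n)$-DP algorithm with probability at least $1-\delta/n$. An adversary given $P$, the output and all other training points then guesses $z_j$ with probability at most $e\,\tau(P)+2\delta/n$. In particular, a guess based on $P$ and the output lies in $S$ with probability at most $e\,n\,\tau(P)+2\delta$.*

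*(c) For every $P$, there is a set of at most $Mn^3$ models that contains the output with probability at least $1-C/(\varepsilon n)$. For every $\tau>0$, a guess based on $P$ and the output is a training point of mass at most $\tau$ with probability at most $C/(\varepsilon n)+Mn^4\tau$.*

Part (b) covers every uniform distribution on at least $CM/\varepsilon^4$ points, whatever its category structure. Part (c) covers adversaries who mix heavy atoms into the distribution. For $\varepsilon,\delta\ge1/M$, the sample size matches the following bound, proved in Appendix B.3.

**Proposition 3.2 (Optimality).** *If $M\ge10$, $\varepsilon\le1/8$, $\delta\le1/2$ and $q\ge2/\varepsilon$, every $(\varepsilon,\delta)$-learner for $\mathcal P_{M,q}$ needs $\Omega(\varepsilon^{-2}\log M)$ samples.*

### 3.1 Proof Overview and Construction

**Proof overview.** Call a pair $(z,z')$ *closed* if $z'\in B(z)$, and *open* otherwise. An open pair *votes* for each of its common neighbors, and by (G1) it casts at most $M$ votes. Under a high-entropy distribution almost all pairs are open, so a vertex $y$ receives votes from about an $R(y)^2$ fraction of pairs. A winner of such a sparse election can be selected privately with $O(\log M)$ samples. If many pairs are closed, the distribution must have heavy atoms, and the learner switches to a non-private rule.

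Let $\pi(y)$ be the probability that a pair from $P^{\otimes2}$ votes for $y$, and let $\kappa(P)$ be the probability that it is closed. Then
$$\sum_y\pi(y)\le M,\qquad R(y)-\sqrt{\kappa(P)}\le\sqrt{\pi(y)}\le R(y), \tag{3}$$
where the second statement follows from $R(y)^2-\kappa(P)\le\pi(y)\le R(y)^2$. We identify each vertex with its point mass in $\Theta$, and fix a default vertex $y_0$.

**Algorithm 1 (Two-branch learner).** Put $\alpha=\varepsilon/6$ and $m=\lfloor n/4\rfloor$.

1. Split the sample into $m$ pairs and two further batches $S_2,S_3$ of $m$ points each. Let $\nu(y)$ be the number of pairs voting for $y$, and $\hat\kappa$ the fraction of closed pairs.
2. If $\hat\kappa\le\alpha^2$, take the **private branch**:
   - The options are the vertices with $\nu(y)\ge1$, each with score $\nu(y)$, and a symbol $\bot$ with score $5\alpha^2m$.
   - Draw an option with probability proportional to $e^{\text{score}/3}$. Return it, or return $y_0$ if it is $\bot$.
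3. Otherwise take the **fallback branch**:
   - Let $U$ consist of the $2m$ paired points and all vertices with $\nu(y)\ge1$. Choose $\hat y\in U$ so that $B(\hat y)$ contains the most points of $S_2$.
   - Let $T$ be the subsequence of $S_3$ lying in $B(\hat y)$. If $|T|\le\alpha m$, return $y_0$.
   - Let $x$ be the first point of $T$. Return $x$ if $T\subseteq B(x)$, and $\hat y$ otherwise.

### 3.2 Closed Pairs Require Heavy Atoms

The next lemma is a weighted form of the Kővári–Sós–Turán (1954) argument.

**Lemma 3.3.** *Every distribution $P$ on $V$ satisfies $\kappa(P)\le2\sqrt{M\tau(P)}$.*

*Proof.* Write $\tau=\tau(P)$ and assume $M\tau\le1$, since otherwise the claim is trivial. Let $p_i=P(V_i)$. For $i\ne j$, let $e_{ij}=\sum_{y\in V_i}P(y)P(B(y)\cap V_j)$. By Cauchy–Schwarz,
$$e_{ij}^2\le p_i\sum_{z,z'\in V_j}P(z)P(z')\,P\big(V_i\cap B(z)\cap B(z')\big)\le p_i(\tau p_j^2+\tau e_{ij}).$$
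The last step uses (G1) when $z\ne z'$, and $P(z')\le\tau$ when $z=z'$. Solving the quadratic inequality gives $e_{ij}\le p_j\sqrt{\tau p_i}+\tau p_i$. Summing over $i\ne j$, and adding at most $\tau$ for pairs of equal points, gives $\kappa(P)\le\sqrt{M\tau}+M\tau$. ∎

### 3.3 Proof of Theorem 3.1

For $C$ large enough, the hypothesis on $n$ implies
$$\alpha^2m\ge4,\qquad \zeta:=14Mm\,e^{-\alpha^2m/4}\le\delta/n .$$
For the analysis, imagine that both branches are run. Fix $y^*$ with $R(y^*)=R^*$.

We use Okamoto's (1958) form of the Chernoff bound. For $X\sim\mathrm{Bin}(m,p)$ and $t>0$, each of the events $\sqrt{X/m}\ge\sqrt p+t$ and $\sqrt{X/m}\le\sqrt p-t$ has probability at most $e^{-mt^2}$.

**Step 1: Good events.** We claim that the following hold together with probability at least $1-\zeta$.

- (E1) $\sqrt{\nu(y)/m}\le\sqrt{\pi(y)}+\alpha$ for all $y$.
- (E2) $\sqrt{\nu(y^*)/m}\ge\sqrt{\pi(y^*)}-\alpha$, and $|\sqrt{\hat\kappa}-\sqrt{\kappa(P)}|\le\alpha/2$.
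- (E3) The private branch draws an option whose score is within $\alpha^2m$ of the largest.
- (E4) Some $y\in U$ has $R(y)\ge R^*-2\alpha$.
- (E5) For all $y\in U$, the fraction of $S_2$ in $B(y)$ is within $\alpha$ of $R(y)$. Also, $|T|/m$ is within $\alpha/2$ of $R(\hat y)$.
- (E6) Every $x\in S_3$ with $T\subseteq B(x)$ has $P(B(\hat y)\setminus B(x))\le\alpha$.

A vertex violating (E1) has at least one vote. Given that a particular pair votes for $y$, the count $\nu(y)$ is stochastically dominated by $1+\mathrm{Bin}(m,\pi(y))$. Since $m^{-1/2}\le\alpha/2$, (E1) fails with probability at most
$$\sum_y m\pi(y)e^{-\alpha^2m/4}\le Mm\,e^{-\alpha^2m/4}.$$
Event (E2) fails with probability at most $3e^{-\alpha^2m/4}$. There are at most $Mm+1$ options, so (E3) fails with probability at most $2Mm\,e^{-\alpha^2m/3}$.

For (E4), we may assume $R^*>\alpha$. If $\pi(y^*)\ge\alpha^2$, then $y^*\in U$ except with probability $e^{-\alpha^2m}$. Otherwise, for $z\sim P$ conditioned on $B(y^*)$,
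$$\mathbb E\,P\big(B(y^*)\setminus B(z)\big)=\pi(y^*)/R^*<\alpha .$$
By Markov's inequality, each paired point then has $R(z)\ge R^*-2\alpha$ with probability at least $\alpha/2$. All $2m$ of them fail with probability at most $e^{-\alpha m}$.

Since $|U|\le2Mm$, Hoeffding's inequality bounds the failure probability of (E5) by $4Mm\,e^{-2\alpha^2m}+2e^{-\alpha^2m/2}$. A union bound over $x$ bounds that of (E6) by $m(1-\alpha)^{m-1}$. These probabilities sum to at most $\zeta$.

**Step 2: Accuracy of the private branch.** Assume the good events and $\hat\kappa\le\alpha^2$. By (E2) and (3),
$$\sqrt{\nu(y^*)/m}\ge R^*-\sqrt{\kappa(P)}-\alpha\ge R^*-2.5\alpha .$$
If a vertex $y$ is drawn, then (3), (E1) and (E3) give
$$R(y)\ge\sqrt{\nu(y)/m}-\alpha\ge\sqrt{\nu(y^*)/m}-2\alpha\ge R^*-4.5\alpha .$$
If $\bot$ is drawn, then $\nu(y^*)\le6\alpha^2m$. This gives $R^*\le5\alpha$, so $y_0$ is accurate.

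**Step 3: Accuracy of the fallback branch.** By (E4) and (E5), $R(\hat y)\ge R^*-4\alpha$. If $|T|\le\alpha m$, then $R(\hat y)\le1.5\alpha$, so $R^*\le5.5\alpha$. If $x$ is returned, (E6) gives $R(x)\ge R^*-5\alpha$. In every case the excess risk is at most $6\alpha=\varepsilon$, which proves (a).

**Step 4: Privacy.** Consider the algorithm that always takes the private branch. Changing one record changes one pair, so every score changes by at most one. At most $M$ options are present in the first dataset only, and likewise in the second. Each has weight $e^{1/3}$, so on either side their total weight is at most $\zeta$ times the weight of $\bot$.

The two normalizing sums therefore differ by a factor of at most $e^{1/3}+\zeta\le e^{2/3}$. The probability of each common option changes by a factor of at most $e$, and the other options have total probability at most $\zeta$. Thus this algorithm is $(1,\delta/n)$-DP.

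If $\tau(P)\le\alpha^4/(64M)$, Lemma 3.3 gives $\sqrt{\kappa(P)}\le\alpha/2$. On (E2), Algorithm 1 then takes the private branch.

To bound the adversary's success, replace $z_j$ in the input by an independent copy. The guess becomes independent of $z_j$ and is correct with probability at most $\tau(P)$. Undoing the replacement raises this to at most $e\,\tau(P)+\delta/n$ for the private algorithm. Passing to Algorithm 1 adds at most $\delta/n$. A union bound over $j$ completes (b).

Part (c) is proved in Appendix B.2. ∎

## 4 Related Work

**Reconstruction and traceability.** Attias et al. (2024) and Voitovych et al. (2025) show that accurate SCO learners admit membership inference. Levi and Dagan (2026) pass from membership inference to reconstruction, and their work is the source of our question. Our proofs do not use these results.

**Protection weaker than privacy.** Balle et al. (2022) and Cairney-Leeming et al. (2026) bound reconstruction under large privacy budgets. Our learner cannot be explained this way: Corollary 2.4 rules out any prescribed budget at its sample size. Feldman et al. (2026) show that the unavoidable memorization in mean estimation decays as $1/n$. In our example, an entire record remains exposed over an exponentially long range of $n$.

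**Lower bounds for private learning.** Section 2 is close in method to two recent lower bounds for private PAC learning. Stemmer and Tsfadia (2026) hide one member of a random chain given the others and apply group privacy. The random-graph separation of online and private learning (arXiv:2612.36889) draws hard distributions from cliques and reconstructs a short list. Our additional requirement is a learner that competes with every model it may output, on every distribution, while protecting all large supports.

**Tools.** The idea of building large cliques without induced squares from finite groups with retractions is due to Januszkiewicz and Świątkowski (2003), and was developed by Arzhantseva et al. (2009). Otto (2012) gives related acyclic covers. Appendix A is a permutation version of the retraction method, and we claim no novelty for the existence of these graphs. Brukhim et al. (2022) brought such complexes into learning theory to study multiclass learnability. The private branch is a variant of the choosing mechanism of Beimel et al. (2013) and of sparse selection (Ghazi et al., 2020).

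## 5 Conclusion

Unavoidable membership inference need not lead to reconstruction on large supports. At constant accuracy, the domination problem forces reconstruction on supports of size $M$ until the learner has $\Omega(M)$ samples. On supports a constant factor larger, $O(\log M)$ samples suffice to prevent it. An attack on exponential domains must therefore use structure beyond convexity and the existence of a membership test.

**Limitations.** Our bound on the dimension $|V|$ is a tower of height $O(M)$. Some blow-up is necessary: the exponential mechanism learns privately with $O(\log|V|)$ samples at constant accuracy, so any such example on a simplex has $\log|V|=\Omega(M)$. Algorithm 1 is efficient in $n$ and $M$ only given oracles for adjacency and for the common neighbors of open pairs. The loss has a dimension-free Lipschitz constant in $\ell_1$, but not in $\ell_2$.

**Future directions.** Can the separation be realized in dimension $2^{\mathrm{poly}(M)}$? Can it occur for a linear loss on the Euclidean ball, with the data restricted to a subset of the sphere?

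## A Construction of the Graph

### A.1 The Groups

Write $J-i$ for $J\setminus\{i\}$. For each $J\subseteq[M]$ we construct a finite group $G_J$, generated by elements $a_l$ with $l\in J$, with the following property.

> **(R)** For every $I\subseteq J$, sending $a_l$ to $a_l$ defines a homomorphism $G_I\to G_J$, and deleting the letters outside $I$ defines a homomorphism $\rho_I:G_J\to G_I$.

The second map is a left inverse of the first, so we may regard $G_I$ as a subgroup of $G_J$. Applying $\rho_I$ to an element of $G_I\cap G_{I'}$ shows that $G_I\cap G_{I'}=G_{I\cap I'}$.

Let $G_\emptyset$ be trivial and $G_{\{l\}}$ cyclic of order $q$. Suppose that $|J|\ge2$ and that the groups of all proper subsets have been built and satisfy (R). For each ordered pair $i\ne j$ in $J$, put
$$\Omega^J_{ij}=G_{J-i}\times G_{J-j},\qquad D=G_{J-i-j},$$
so that $D$ is a subgroup of both factors. The letters permute $\Omega^J_{ij}$ by
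$$a_l(x,u)=(a_lx,u)\quad(l\ne i),\qquad 
a_i(x,u)=\begin{cases}(x,\;x^{-1}a_ix\,u)&x\in D,\\ (x,u)&x\notin D.\end{cases}$$
Define $G_J$ as the permutation group they generate on the disjoint union of all the $\Omega^J_{ij}$.

By induction, it suffices to verify (R) for $I=J-k$. On $\Omega^J_{kj}$, a word multiplies the first coordinate by the same word with $a_k$ deleted. Hence $\rho_{J-k}$ is well defined.

For the other homomorphism, let $w$ be a word without $a_k$ that is trivial in $G_{J-k}$. We must show that $w$ fixes every $(x,u)\in\Omega^J_{ij}$. Let $\bar w$ denote $w$ with $a_i$ deleted.

*Case $k=i$.* Here $w(x,u)=(wx,u)=(x,u)$.

*Case $k=j$.* By induction on length, every word $w$ without $a_j$ acts by
$$w(x,u)=\begin{cases}(\bar wx,\;(\bar wx)^{-1}wx\,u)&x\in D,\\ (\bar wx,u)&x\notin D.\end{cases} \tag{4}$$
If $w=1$ in $G_{J-j}$, then also $\bar w=1$, and the action is trivial.

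*Case $k\notin\{i,j\}$.* As the letters of $w$ are applied, the first coordinate stays in the coset $G_{J-i-k}\,x$. If this coset misses $D$, then $w(x,u)=(\bar wx,u)=(x,u)$.

Otherwise choose $x_0\in D$ in the coset. For $h\in G_{J-i-k}$, we have $hx_0\in D$ exactly when $h\in G_{J-i-j-k}$. Define
$$\Phi:\Omega^{J-k}_{ij}\to\Omega^J_{ij},\qquad\Phi(h,t)=(hx_0,\;x_0^{-1}tx_0u).$$
This map commutes with every $a_l$, $l\ne k$. The only case needing a check is $l=i$ with $h\in G_{J-i-j-k}$, where both compositions give $(hx_0,\;x_0^{-1}h^{-1}a_ih\,t\,x_0u)$. The word $w$ acts trivially on $\Omega^{J-k}_{ij}$ by the definition of $G_{J-k}$. It therefore fixes $(x,u)=\Phi(xx_0^{-1},1)$. This establishes (R).

### A.2 Proof of Proposition 2.1

Let $G=G_{[M]}$ and $H_i=G_{[M]-i}$. The vertices of $V_i$ are the left cosets of $H_i$, and two distinct vertices are adjacent when their cosets intersect. Each $V_i$ is an independent set. Draw $g\in G$ uniformly and set $v_i=gH_i$. These cosets all contain $g$, so they form a clique.

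**Property (G2).** Replace $g$ by $ga_i^t$, with $t$ uniform on $\{0,\dots,q-1\}$. This preserves the law of $g$ and does not change $v_{-i}$. The $q$ cosets $ga_i^tH_i$ are distinct, because $\rho_{\{i\}}$ separates them. This gives (G2).

**Property (G1).** Suppose that distinct $y,y'\in V_i$ have common neighbors $z\in V_j$ and $z'\in V_k$, where $j,k\ne i$. We show that $z$ and $z'$ intersect, so that they are equal or adjacent.

After a left translation, $y=H_i$ and $y'=gH_i$ with $g\notin H_i$. Write $\rho=\rho_{[M]-i}$. Since $z$ meets both $y$ and $y'$, we have $z=xH_j$ and $g=xbx_1$ for some $x,x_1\in H_i$ and $b\in H_j$. Because $\rho(b)\in H_i\cap H_j$, we may replace $(b,x_1)$ by $(b\rho(b)^{-1},\rho(b)x_1)$ and assume $\rho(b)=1$. Then $g\rho(g)^{-1}=xbx^{-1}$, and $b\ne1$ since $g\notin H_i$.

The same argument for $z'$ gives $x'\in H_i$ and $b'\in H_k$ with $z'=x'H_k$, $\rho(b')=1$, and
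$$xbx^{-1}=x'b'x'^{-1}.$$
By (4), the left side sends the point $(x,1)\in\Omega^{[M]}_{ij}$ to $(x,b)$, which is a different point. Hence $b'$ moves $(x'^{-1}x,1)$. As $\rho(b')=1$, it must change the second coordinate.

Apply a word for $b'$ without $a_k$, one letter at a time. The first coordinate stays in $(H_i\cap H_k)x'^{-1}x$, and the second can change only while the first lies in $H_i\cap H_j$. Thus $hx'^{-1}x=h'$ for some $h\in H_k$ and $h'\in H_j$. The element $xh'^{-1}=x'h^{-1}$ belongs to both $z$ and $z'$. ∎

## B Deferred Proofs

### B.1 Proof of Corollary 2.4

Suppose that the bound fails, so that in particular $n\le M/4$. Take $N=M$. Averaging (2) over $K$ gives $\Pr[Y\in S]\ge1/4-2/q\ge0.24$.

Condition on the sample indices, and let $k_i$ be the multiplicity of $i$. Replace all occurrences of $v_i$ in $S$ by one conditionally independent copy given $v_{-i}$. By (G2), the attack on this modified sample returns $v_i$ with probability at most $1/q$. With $\xi=1/(100n)$, group privacy gives, for $k_i\ge1$,
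$$\Pr[Y=v_i\mid\text{indices}]\le k_ie^{(k_i-1)\eta}\,(e^\eta/q+\xi).$$
Our assumptions give $n(e^\eta/q+\xi)\le1/80$. Since $k_i\sim\mathrm{Bin}(n,1/M)$,
$$\sum_i\mathbb E\big[k_ie^{(k_i-1)\eta}\big]=n\Big(1+\frac{e^\eta-1}M\Big)^{n-1}.$$
If $n\le Me^{-\eta}/4$, it follows that $\Pr[Y\in S]\le e^{1/4}/80$. If $n\le\sqrt M/4$, the indices are distinct except with probability $1/32$, so $\Pr[Y\in S]\le1/32+1/80$. Both bounds contradict the lower bound $0.24$. ∎

### B.2 Proof of Theorem 3.1(c)

Call a vertex *light* if its mass is below $1/(Mm^3)$, and put
$$\mathcal L=\{y_0\}\cup\{y:\pi(y)\ge m^{-3}\}\cup\{y:y\text{ is not light}\}.$$
By (3), $|\mathcal L|\le1+2Mm^3\le Mn^3$. We bound each way in which the output can leave $\mathcal L$.

*The private branch.* On (E3), a drawn vertex has $\nu(y)\ge4\alpha^2m$. By (E1), it then has $\pi(y)\ge\alpha^2\ge m^{-3}$ and belongs to $\mathcal L$.

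*Returning $\hat y$.* This requires an open pair of points of $S_3$ inside $B(\hat y)$. Given $\hat y\notin\mathcal L$, that has probability at most $m^2\pi(\hat y)\le1/m$.

*Returning a light $x$.* On (E5), this requires $R(\hat y)\ge\alpha/2$. Condition only on such a $\hat y$ and on $|T|=t>\alpha m$. The points of $T$ are then independent draws from $Q=P(\cdot\mid B(\hat y))$.

Let $u$ be the $Q$-mass of the light vertices, which we may assume is positive. Let $Q'$ be $Q$ conditioned on them. Then $\tau(Q')\le2/(u\alpha Mm^3)$. By Lemma 3.3 and Markov's inequality,
$$\Pr_{x\sim Q'}\big[Q'(B(x))>1/2\big]\le4\sqrt{2/(u\alpha m^3)} .$$
Every other light $x$ has $Q(B(x))\le1-u/2$. The probability that the first point of $T$ is light and covers all of $T$ is therefore at most
$$u\,e^{-u(t-1)/2}+4\sqrt{2u/(\alpha m^3)}\le\frac1{t-1}+\frac2m,$$
where we used $\alpha m\ge24$.

Adding $\zeta$, the output leaves $\mathcal L$ with probability $O(1/(\varepsilon n))$. Finally, fix the adversary's coins. The outputs in $\mathcal L$ lead to at most $Mn^3$ guesses, and each guess of mass at most $\tau$ lies in $S$ with probability at most $n\tau$. A union bound gives the second claim. ∎

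### B.3 Proof of Proposition 3.2

Fix a possible value $(u_1,\dots,u_M)$ of $K$. Given $I\subseteq[M-1]$, generate a vertex $z$ as follows. Start from this clique. For each $l\in[M]\setminus I$ in increasing order, resample the $l$-th vertex from its conditional law given the other current vertices. Let $z$ be the final $M$-th vertex.

Then $z\in B(u_i)$ for all $i\in I$. Any vertex $y\notin\{u_i:i\in I\}$ is among the first $M-1$ final vertices with probability at most $1/q$, by (G2). Applying (1) to the last resampling gives $\Pr[z\in B(y)]\le2/q\le\varepsilon$.

Let $P_0$ be the law of $z$ when each index joins $I$ independently with probability $1/2$. For $j\in[M-1]$, define $P_j$ by raising the probability for index $j$ to $1/2+4\varepsilon$. Under $P_j$, we have $R(u_j)\ge1/2+4\varepsilon$, while every other vertex has $R(y)\le1/2+\varepsilon$. A model with excess risk at most $\varepsilon$ thus puts weight at least $2/3$ on $u_j$, and so identifies $j$.

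Data processing gives $\mathrm{KL}(P_j\|P_0)\le64\varepsilon^2$. By Fano's inequality,
$$(1-\delta)\log(M-1)\le64\varepsilon^2n+\log2,$$
which proves the claim. ∎

## C Exposing Many Points

Take $s$ copies of $\mathcal P_{M,q}$. A datapoint is a pair $(l,z)\in[s]\times V$, a model is a tuple $(\theta_1,\dots,\theta_s)$, and the loss is $f(\theta_l,z)$.

**Corollary C.1.** *Let $s,q\ge10$ and $\varepsilon=\delta=1/10$.*

*(a) For every $(\varepsilon,\delta)$-learner with at most $sM/10$ samples, there is a uniform distribution on $sM$ points under which drawing one vertex from each $\hat\theta_l$ recovers at least $s/2$ training points in expectation.*

*(b) There is an $(\varepsilon,\delta)$-learner with $n=O(s\log(sM))$ samples such that, whenever $\tau(P)\le c/(sM)$, any guess based on $P$ and the output lies in $S$ with probability $O(ns\,\tau(P)+s^{-2})$.*

For $M=\mathrm{poly}(s)$, the number of exposed points is $\Omega(n/\log n)$.

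*Proof.* For (a), use an independent clique in each copy and draw $Y_l\sim\hat\theta_l$. Steps 1–3 of Section 2.3 apply within each copy. Summing over copies, a learner with $n'\le sM/10$ samples satisfies
$$\sum_l\Pr[(l,Y_l)\in S]\ge s(1-\varepsilon-\delta)-n'/M-2s/q\ge s/2 .$$
Some fixed choice of cliques attains this average.

For (b), let $n_1=\Theta(\log(sM))$ be the sample size of Theorem 3.1 for accuracy $1/20$ and failure probability $s^{-3}$. Put $n=40sn_1$. In each copy that receives at least $n_1$ points, run Algorithm 1 on the first $n_1$ of them. Use $y_0$ in the other copies.

Let $p_l$ be the mass of copy $l$. By Chernoff bounds, except with probability $se^{-n_1/6}\le s^{-2}$, every copy with $p_l\ge1/(20s)$ is run and no copy with $p_l<1/(80s)$ is run. The excess risk is then at most $1/10$, except with a further probability $s^{-2}$.

Condition on copy labels for which this event holds. Within copy $l$, atoms have conditional mass at most $\tau(P)/p_l$, so Theorem 3.1(b) applies to every copy that is run. A given training point with label $l$ is guessed with probability at most $e\,\tau(P)/p_l+2s^{-3}/n_1$. The same bound holds for unused points, which are independent of the output. Since $\mathbb E[1/p_l]\le s$ for a random label, summing over the $n$ points proves (b). ∎
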